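\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\eps}{\varepsilon}

\title{Boltzmann Machines In The Brain:\\ Sampling and Learning Graphical Models with Neuronal Assemblies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A brain that reasons by sampling must combine many sources of evidence into one consistent distribution. The softmax law does this, by turning sums of synaptic inputs into products of probabilities. Theories of neural sampling usually build this law into the neuron, or approximate it by a Gaussian sigmoid and accept a fixed error. We prove that it emerges, to any desired accuracy, from Gaussian noise and competition between assemblies in the NEMO model of the brain. The mechanism is hysteresis: the assembly that is firing keeps its recurrent advantage, and is displaced only by a rare excursion of the noise. Rice's level-crossing formula then yields detailed balance. As a result, randomly connected brain areas sample from any pairwise Markov random field, and from its conditional distributions. With independent white noise this holds asymptotically. If the noise has a slow component shared within each assembly, the numbers of neurons and of time steps are polynomial in the number of variables, the inverse error and the relaxation time of the field. We also prove that a local plasticity rule learns the field from examples, and finds its unknown graph from polylogarithmically many of them.
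\end{abstract}

\section{Introduction}
Perception, language and decision making all require reasoning about many uncertain quantities at once. The sampling hypothesis holds that the brain does so by letting its noisy activity wander through possible states of the world, visiting each with the right frequency. This raises two questions. Why should noisy, randomly wired neurons sample from any coherent joint distribution? And how could experience make it the distribution of the world?

Dabagia, Mitropolsky, Papadimitriou and Vempala \cite{coin} took up the neuronal basis of sampling in NEMO, a model built from random connectivity, $k$-winners-take-all inhibition and Hebbian plasticity \cite{nemo}. They showed that noise can choose between two assemblies, and that plasticity matches the odds to observed frequencies up to an error of $1/25+o(1)$. They highlighted the appearance of the softmax, and asked for efficient extensions to more complex graphical models. Their softmax, however, comes from the numerical resemblance between the Gaussian CDF and the logistic function, so its error does not vanish as the brain grows. This is an obstacle for graphical models, where the local choices of many areas must all be conditionals of one distribution.

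In this work we show that a small change to their coin-flip gives the softmax with vanishing error: \emph{repeat the flip without silencing the area in between}. The assembly that won last then has a head start, of say $z$ standard deviations of the noise. A challenger whose external input is larger by $\delta$ takes over when the noise crosses the level $z-\delta$. The reverse switch requires crossing $z+\delta$. By Rice's formula \cite{rice}, a smooth Gaussian process crosses level $u$ at a rate proportional to $e^{-u^2/2}$. The ratio of the two switching rates is therefore
\begin{equation}\label{eq:idea}
\frac{e^{-(z-\delta)^2/2}}{e^{-(z+\delta)^2/2}}=e^{2z\delta}.
\end{equation}
This is detailed balance for a Boltzmann distribution. Since crossings are rare, areas that are updated in parallel almost never switch together, and the argument extends to a whole network.

Theorem~\ref{thm:main} makes this rigorous at the level of neurons, on one random graph and for all admissible weights at once. It gives the softmax over any number of outcomes (Corollary~\ref{cor:softmax}), and shows that the plasticity rule of \cite{coin} learns any finite distribution with vanishing error (Corollary~\ref{cor:match}). It also gives sampling and inference in arbitrary pairwise Markov random fields, with one area per variable and one assembly per value (Corollary~\ref{cor:gibbs}). Going further, we show that a local rule learns such a field from a stream of stimuli, including which variables interact directly (Theorem~\ref{thm:learn}).

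\section{Background}
\subsection{The Sampling Brain}
In the Boltzmann machine \cite{ackley} and its spiking counterparts \cite{buesing,pecevski,nessler}, the firing probability of a neuron is postulated to be a logistic or exponential function of its input. Summing many small perturbations gives Gaussian noise instead. Threshold units with Gaussian noise do not in general satisfy detailed balance \cite{coolen}, and their sampling error has been observed to level off at a positive value \cite{jordan}.

The closest antecedent of our mechanism is due to Moreno-Bote, Knill and Pouget \cite{moreno}. They found, in psychophysics and in attractor models, that noise-driven switching between two percepts combines cues multiplicatively. Muller and Indiveri \cite{muller} used gating inhibition to obtain approximate sampling from attractor networks. We know of no earlier proof that a network of Gaussian-driven assemblies samples a prescribed Markov random field with vanishing error.

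\subsection{Related Work}
Within NEMO, assemblies can learn sequences and simulate automata \cite{seq}. The guarantees for sampling in \cite{coin} cover two outcomes and Markov chains of out-degree two. We use the setting of that paper, but our proofs do not depend on its theorems.

Several of our tools are classical. The identity \eqref{eq:idea} is also the reason that Marcus's electron-transfer rates satisfy detailed balance \cite{marcus}. Our treatment of rare excursions follows the block and double-sum methods for Gaussian extremes \cite{piterbarg}. Here the levels depend on the state of the network, and we need polynomial error bounds.

Our plasticity rule is a differential Hebbian rule \cite{xie}, combined with the multiplicative updates and homeostasis of \cite{seq}. It carries out exponentiated gradient descent \cite{kw} on Besag's pseudolikelihood \cite{besag}. The idea of learning graphical models by multiplicative weights, and of passing from prediction error to parameter error, is due to Klivans and Meka \cite{km}; see also \cite{wsd}. Their algorithm needs $O(\log N)$ examples for $N$ variables, and selects among stored iterates using held-out data. We use $O(\log^3N)$ examples, and our guarantee concerns the weights that the synapses hold when training ends.

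\section{A Model of the Brain}
We write $\phi$, $\Phi$ and $\Pb=1-\Phi$ for the standard normal density, CDF and tail. Distances between distributions are in total variation.

\paragraph{Connectivity and assemblies.}
There are $N$ areas of $n$ neurons each. Area $i$ contains $q\ge2$ disjoint assemblies $A_{i,1},\dots,A_{i,q}$ of size $k$, where $qk\le n\le k^2$. One further assembly $A_{0,1}$ always fires and supplies biases. Within an area, each ordered pair of neurons (loops included) is a synapse independently with probability $p\in(0,1)$. Such a synapse has weight $1+b$ if both ends lie in one assembly, and weight $1$ otherwise. Here $b\ge1$ is arbitrary. \emph{Fibers} join assemblies in different areas, and lead from $A_{0,1}$ to all other assemblies, with the same edge probability. Neurons outside the assemblies have no fiber synapses.

\paragraph{The dynamical system.}
A neuron's synaptic input is the total weight it receives from neurons that fired on the previous step. In each area the $k$ neurons with the largest input fire; they form the \emph{cap}. A \emph{round} consists of one \emph{flip} followed by three \emph{quiet steps}. At a flip, neurons receive recurrent input, fiber input and noise. At a quiet step they receive only recurrent input. This schedule is common to all areas and does not depend on the state.

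An area may be \emph{clamped} by a stimulus to fire a given assembly; otherwise it is \emph{free}. For $x\in[q]^N$, we write $X(t)=x$ if round $t$ ends with the cap of every area $i$ equal to $A_{i,x_i}$. If there is no such $x$, then $X(t)=\bot$. We put $x_0=1$, and write $x^{i\to a}$ for $x$ with its $i$th coordinate replaced by $a$.

\paragraph{Noise.}
At the flip of round $t$, every neuron $v$ receives $\sigma_1\zeta_v(t)$, where the $\zeta_v(t)$ are i.i.d.\ standard normal. A neuron of $A_{i,a}$ also receives $\nu+\sigma_0\xi_{i,a}(t)$. The constant drive $\nu=3k(1+\sigma_0+\sigma_1)$ only serves to keep the cap inside the assemblies, like the large baseline weight in \cite{coin}. The $\xi_{i,a}$ are independent centered stationary Gaussian processes, independent of $\zeta$ and of the graph, with
\[\E\,\xi_{i,a}(s)\xi_{i,a}(t)=\rho\big((t-s)/D\big).\]
Here $\rho$ is any fixed $C^4$ correlation function on $\mathbb R$ that vanishes outside $(-1,1)$. White noise passed through any smooth filter of finite duration has this form. Implied constants depend only on $\rho$ unless we say otherwise.

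Fix a large constant $C$ and then a large constant $K_0$, both depending only on $\rho$. One integer $K\ge\max\{K_0,N,q,1/p\}$ controls size and accuracy. We always assume $k\ge K^{4C+20}$, and consider two regimes.
\begin{itemize}
\item \emph{Slow noise:} $D=K^4$, $z=\sqrt{C\log K}$, $\sigma_0=bkp/(\sqrt2z)$, and $0<\sigma_1\le K\sigma_0$.
\item \emph{White noise:} $D=1$, $z=K^4$, $\sigma_0=0$, $\sigma_1=bk^{3/2}p/(\sqrt2\chi z)$, and $k$ is sufficiently large in terms of $K,b,p$. Here $\Pb(y_q)=1/q$ and $\chi=\sqrt{q-1}/(q\phi(y_q))$.
\end{itemize}
White noise is the i.i.d.\ Gaussian noise of \cite{coin}. The shared slow component is our addition. In both regimes, put
\[\lambda=2z^2/b,\qquad \kappa=k^{-1/4},\qquad r=\Pr\big(\xi_{1,1}(0)<z\le\xi_{1,1}(1)\big).\]
An \emph{epoch} is $\lfloor K/r\rfloor$ rounds. With slow noise an epoch has $O(K^{C/2+5})$ rounds (Lemma~\ref{lem:rice}), so time and size can both be polynomial in $K$.

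\paragraph{Weights and fields.}
The fibers have \emph{profile} $\theta\ge0$ if every synapse from $A_{j,c}$ to $A_{i,a}$ has weight within a factor $1\pm2\kappa$ of $\theta_{i,a}(j,c)/\lambda$. The \emph{field} on $A_{i,a}$ in state $x$ is
\[H_i(a\mid x)=\sum_{0\le j\le N,\ j\ne i}\theta_{i,a}(j,x_j).\]
The profile is \emph{admissible} if $H_i(a\mid x)\le K$ and $|H_i(a\mid x)-H_i(a'\mid x)|\le\log K$ for all $i,a,a',x$. No symmetry is assumed.

\paragraph{Plasticity rules.}
Only fibers are plastic, and only at designated training steps. The \emph{counting rule} of \cite{coin} adds $\min\{\alpha,e^{\lambda(1+\beta-w)}\}$ to a weight $w$ when its two neurons fire in succession. The \emph{correction rule} acts on synapses whose presynaptic neuron is firing. It multiplies the weight by $e^{\eta}$ if the postsynaptic neuron has just switched on, and by $e^{-\eta}$ if it has just switched off. Each neuron then rescales its incoming fiber weights to a fixed total $kpM/\lambda$.

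\section{Theoretical Results}
\paragraph{Outline.}
We first identify the Markov chain that the assemblies follow. We then specialize to one free area, and to weights that encode a Markov random field. Finally we show how those weights are learned. All results hold in both noise regimes.

Let $Q$ be the generator of the continuous-time chain on $[q]^N$ which, for each free area $i$ and each $a\ne x_i$, jumps from $x$ to $x^{i\to a}$ at rate
\begin{equation}\label{eq:Q}
Q(x,x^{i\to a})=\exp\Big(\frac{\Delta}{2}-\frac{\Delta^2}{8z^2}\Big),\qquad \Delta=H_i(a\mid x)-H_i(x_i\mid x).
\end{equation}
The quadratic term is even in $\Delta$, so the rates of a jump and of its reverse have ratio exactly $e^\Delta$.

\begin{theorem}[\textbf{Boltzmann Dynamics}]\label{thm:main}
With probability at least $1-1/K$, the random graph has the following property. For all weights with an admissible profile, every set of clamped areas, every initial state $x$ and every $t\le K/r$, the law of $X(t)$ is within $1/K$ of $e^{rtQ}(x,\cdot)$.
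\end{theorem}

The three corollaries below hold on any graph with this property.

\begin{corollary}[Softmax]\label{cor:softmax}
Suppose that the profile is admissible and only area $i$ is free. After one epoch from state $x$, the law of the assembly firing in area $i$ is within $2/K$ of
\[a\longmapsto \frac{e^{H_i(a\mid x)}}{\sum_{a'}e^{H_i(a'\mid x)}}.\]
\end{corollary}

This is the softmax of the summed incoming weights at inverse temperature $\lambda$. With slow noise $\lambda=b(kp/\sigma_0)^2$, whatever the shape of $\rho$ and the number of outcomes.

\begin{corollary}[Probability Matching]\label{cor:match}
Fix any $\alpha,\beta,\lambda>0$. Take $N=2$ and $b=2z^2/\lambda$, with all fiber weights initially $1$. Train the fiber from area $1$ to area $2$ by the counting rule, with $A_{1,c}$ followed by $A_{2,a}$ exactly $T_{c,a}$ times. Put $T_c=\sum_aT_{c,a}$, and let $K$ be at least a sufficiently large multiple of $\max_cT_c$. If $T_c\ge1$ and area $1$ is clamped to $c$, then after one epoch area $2$ has the law $(T_{c,a}/T_c)_a$ up to error
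\[O\big(q\log(T_c+2)/T_c\big)+2/K.\]
The constants here may depend on $\alpha,\beta,\lambda$.
\end{corollary}

In particular, the rows of any transition matrix are learned with vanishing error and no restriction on out-degree.

We turn to joint distributions. A pairwise \emph{Markov random field} on $[q]^N$, $N\ge2$, is a distribution
\[\mu(x)\propto\exp\Big(\sum_iJ_i(x_i)+\sum_{i<j}J_{ij}(x_i,x_j)\Big).\]
Put $J_{ji}=J_{ij}^\top$. Without loss of generality each $J_i$, and each row and column of each $J_{ij}$, sums to zero. The field has \emph{width} at most $W\ge1$ if $|J_i(a)|+\sum_{j\ne i}\max_c|J_{ij}(a,c)|\le W$ for all $i,a$.

\emph{Evidence} is an assignment to a subset of the variables, possibly empty. Glauber dynamics resamples each remaining variable from its conditional law at rate $1$. Call the evidence \emph{$\tau$-mixing} if this chain has spectral gap at least $1/\tau$. For $\eps\in(0,1)$, set
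\[s=\tau\big(N(2W+\log q)+\log(3/\eps)\big).\]
We say that the network \emph{performs $(\tau,\eps)$-inference for $\mu$} if the following holds for all $\tau$-mixing evidence. When the evidence is clamped and the free areas start at any assemblies, $X(\lceil s/r\rceil)$ is within $\eps$ of $\mu$ conditioned on the evidence.

\begin{corollary}[Graphical Models]\label{cor:gibbs}
Let $\mu$ have width at most $W$, and let $K\ge\max\{e^{2W},s+1,3/\eps\}$. There is a profile $\theta^*$, depending only on $\mu$ and $W$, with which the network performs $(\tau,\eps)$-inference for $\mu$.
\end{corollary}

With slow noise, the numbers of neurons and steps are thus polynomial in $N,q,e^W,\tau,1/\eps$ and $1/p$. Some condition such as mixing is needed, since approximate inference at bounded width is NP-hard in general \cite{slysun}.

It remains to learn the profile. If examples are simply presented with all areas clamped, the counting rule makes each weight a function of one co-occurrence count. Such a weight cannot tell direct from indirect dependence: an Ising chain $1$--$2$--$3$ and a model whose only edge is $1$--$3$ can give $(x_1,x_3)$ the same law. We therefore let the network guess, and correct it.

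Training starts with equal fiber weights at each neuron, of total $kpM/\lambda$, where $M=2(q+1)W$. For each example $x\sim\mu$, and for each area $i$ in turn:
\begin{enumerate}
\item all areas are clamped to $x$ for $D$ rounds;
\item area $i$ is released for one epoch;
\item area $i$ is clamped to $x_i$ again, and the correction rule acts on this step.
\end{enumerate}

\begin{theorem}[\textbf{Learning}]\label{thm:learn}
Let $\eps_J,\delta\in(0,1)$. There are $T=(qe^W/\eps_J)^{O(1)}\log^3(N/\delta)$ and $\eta>0$ such that the following holds for every $\mu$ of width at most $W$, provided $K\ge\max\{e^M,8NT/\delta\}$. With probability at least $1-\delta$ over the graph, the noise and $T$ independent examples, training ends with an admissible profile $\theta$ such that:
\begin{enumerate}
\item[(i)] For all $i\ne j$ in $[N]$, centering the rows and columns of the matrix $(\theta_{i,a}(j,c))_{a,c}$ gives $J_{ij}$ up to $\eps_J$ in every entry.
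\item[(ii)] If $\eps_J\le\eps/(6(s+1)N^2qe^W)$ and $K\ge\max\{s+1,3/\eps\}$, the trained network performs $(\tau,\eps)$-inference for $\mu$.
\end{enumerate}
\end{theorem}

By (i), the weights reveal the graph of $\mu$ whenever each nonzero $J_{ij}$ has an entry of magnitude more than $2\eps_J$. Part (ii) covers evidence that never occurred in training, even evidence of exponentially small probability. With slow noise, all resources are polynomial in $N,e^{qW},\tau,1/\eps,1/\delta$ and $1/p$.

\paragraph{The noise assumption.}
With white noise this mechanism is necessarily slow. Take one area with two assemblies, any head start $z\ge0$, and input advantage $\delta$. As $k\to\infty$ the switching probabilities become $\Pb(z\mp\delta)$, as the next section shows. The stationary log-odds are then $L(\delta)=\log\Pb(z-\delta)-\log\Pb(z+\delta)$. With $h=\phi/\Pb$ we have $L'''(\delta)=h''(z-\delta)+h''(z+\delta)$. Now $h''>0$ \cite{sampford} and $h''(u)\sim2u^{-3}$ as $u\to\infty$. At $\delta=1/(2+2z)$, Taylor's theorem therefore gives $L(2\delta)-2L(\delta)=\Omega((1+z)^{-6})$, while $L(2\delta)=O(1)$. A softmax at any temperature has $L(2\delta)=2L(\delta)$. So a small error $\eps$ forces $z^2=\Omega(\eps^{-1/3})$, and switches take $\exp(\Omega(\eps^{-1/3}))$ rounds. Slow noise brings this down to a polynomial.

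\section{Proofs}
The proof of Theorem~\ref{thm:main} passes through an \emph{ideal process} $X^\circ$ on $[q]^N$. If $X^\circ(t-1)=x$, then in round $t$ each free area $i$ adopts the value $a$ with the largest \emph{score}
\[d_{i,a}+\frac{\xi_{i,a}(t)}{\sqrt2},\qquad\text{where}\quad d_{i,a}=z\1_{\{a=x_i\}}+\frac{H_i(a\mid x)}{2z}.\]
Put $E=e^{z^2/2}$ and $\gamma=E^{-2}$. In both regimes $E\ge K^{C/2}$ and $\max\{D,z\}=K^4$. A round is \emph{decisive} if in every free area the top score exceeds all others by at least $\gamma$.

Lemma~\ref{lem:ideal} shows that $X^\circ$ follows $Q$ and that its rounds are decisive. Lemma~\ref{lem:lead} shows that quiet steps turn a small lead into a complete assembly. These lemmas are stated and proved at the end of the section. We write $e(S,v)$ for the number of synapses from a set $S$ to a neuron $v$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the graph is as in Lemma~\ref{lem:lead}. At a flip from state $x$, the synaptic input of $v\in A_{i,a}$ is within $\kappa kp(1+b+4H/\lambda)$ of $kp(1+b\1_{\{a=x_i\}}+H/\lambda)$, where $H=H_i(a\mid x)$. Since $\lambda=2z^2/b$, this input equals
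\begin{equation}\label{eq:input}
kp+\frac{bkp}{z}\,(d_{i,a}+\mathrm{err}_v),\qquad|\mathrm{err}_v|\le4K^4\kappa.
\end{equation}
If all the $\xi$'s and $\zeta$'s are at most $k$ in absolute value, the drive $\nu$ confines the cap to the assemblies.

\emph{Slow noise.} Run $X$ and $X^\circ$ with the same $\xi$. By the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, the empirical CDF of $\zeta(t)$ on a given assembly is uniformly within $\kappa$ of $\Phi$, except with probability $2e^{-2\sqrt k}$. With probability at least $1-1/(4K)$, this holds for all assemblies throughout the epoch, and all noise variables are at most $k$ in absolute value. By Lemma~\ref{lem:ideal}, all rounds are decisive with probability at least $1-1/(4K)$.

On these events we show $X(t)=X^\circ(t)$ by induction. We have $bkp/z=\sqrt2\sigma_0$, $\gamma=K^{-C}$ and $\kappa\le K^{-C-5}$, so $|\mathrm{err}_v|\le\gamma/4$. Before the private noise $\sigma_1\zeta$ is added, each neuron of the top-scoring assembly therefore leads each neuron of the other assemblies by at least $\sqrt2\sigma_0\gamma/2\ge\sigma_1\gamma/(2K)$. Lemma~\ref{lem:lead} applies with $g=\gamma/(2K)$, and the round ends at the top-scoring assembly. Adding the error $1/(4K)$ from Lemma~\ref{lem:ideal} completes this case.

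\emph{White noise.} Fix $K,b,p$ and let $k\to\infty$. The length of an epoch is fixed, and the noise is independent across rounds and areas. So it suffices to show that one round in one area has the ideal law up to $o(1)$, uniformly in the state and the weights. We drop the index $i$.

Let $S$ be the top $k$ among the $qk$ assembly neurons at the flip. It is the cap with probability $1-o(1)$. By \eqref{eq:input}, $S$ consists of the $k$ largest values of $\zeta_v+m_v$, where
\[m_v=\sqrt2\chi k^{-1/2}(d_a+o(1))\quad\text{for }v\in A_a.\]
Thus $\|m\|_2$ is bounded. Deleting the $o(1)$ terms moves $m$ by $o(1)$ in Euclidean norm, and hence changes the law of $S$ by $o(1)$. After this deletion, let $\vartheta$ be the $k$th largest value. It converges in probability to $y_q$. Donsker's theorem for the empirical CDF of $\zeta$ on each assembly gives
\[|S\cap A_a|=k\Pb(\vartheta)+\sqrt k\,\big(\sqrt2\chi\phi(y_q)d_a+G_a+o_P(1)\big),\]
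where the $G_a$ converge to independent normals with mean $0$ and standard deviation $\sqrt{q-1}/q=\chi\phi(y_q)$. So the assembly best represented in $S$ has the ideal law up to $o(1)$. This is uniform because $d$ ranges over a bounded set.

Call $S$ \emph{bad} unless it has a unique best represented assembly and three quiet steps take $S$ to that assembly. Badness depends only on the recurrent graph. Consider first $m=0$, so that $S$ is uniform and independent of the graph. Given $\epsilon>0$, there is $\epsilon'>0$ such that, with probability $1-\epsilon-o(1)$, all the counts $|S\cap A_a|$ are within $k^{2/3}$ of $k/q$ and the largest leads by $\epsilon'\sqrt k$.

Condition on such an $S$. The inputs at the first quiet step are independent across neurons. On $A_a$ they are identically distributed and asymptotically normal, with mean $kp+bp|S\cap A_a|$ and variance $(1+o(1))Vk$, where $V=p(1-p)(1+(2b+b^2)/q)$. By Hoeffding's inequality, with probability $1-o(1)$ all neurons outside the assemblies trail by order $k$. By the DKW inequality, Lemma~\ref{lem:lead} then applies with probability $1-o(1)$, with $g=\min\{1,bp\epsilon'/\sqrt V\}$. The remaining two quiet steps end at the leader.

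Since $\epsilon$ is arbitrary, Markov's inequality shows that, with probability $1-o(1)$ over the graph, only an $o(1)$ fraction of the sets $S$ are bad. On such a graph, Cauchy--Schwarz applied to the Gaussian likelihood ratio gives
\[\Pr\nolimits_m(S\text{ is bad})\le e^{\|m\|_2^2/2}\Pr\nolimits_0(S\text{ is bad})^{1/2}=o(1),\]
simultaneously for all the shifts $m$ that occur. Lemma~\ref{lem:ideal} again finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:softmax} and \ref{cor:gibbs}]
Suppose that a distribution $\pi$ on the free coordinates satisfies $\pi(x^{i\to a})/\pi(x)=e^\Delta$ for every jump. By \eqref{eq:Q}, $Q$ is reversible for $\pi$. Since $|\Delta|\le\log K\le4z^2$, each rate is at least $\min\{1,e^\Delta\}$, which is at least the corresponding Glauber rate. Comparing Dirichlet forms, the spectral gap of $Q$ is at least that of Glauber dynamics. If the latter is at least $1/\tau$, the standard $L^2$ bound gives
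\begin{equation}\label{eq:mix}
\|e^{uQ}(x,\cdot)-\pi\|_{TV}\le\pi_{\min}^{-1/2}e^{-u/\tau}.
\end{equation}
With one free area, $\pi$ is the softmax, $\tau=1$ and $\pi_{\min}\ge K^{-2}$. An epoch corresponds to $u\ge K-1$, so \eqref{eq:mix} is at most $1/K$. This proves Corollary~\ref{cor:softmax}.

For Corollary~\ref{cor:gibbs}, fix $i,a$ and put $S_a=2W-J_i(a)/(q-1)\in[W,3W]$. For $j\in[N]\setminus\{i\}$, choose numbers $m_j\ge\max_c|J_{ij}(a,c)|$ that sum to $S_a$. Define
\[\theta^*_{i,a}(j,c)=J_{ij}(a,c)+m_j,\qquad\theta^*_{i,a}(0,1)=J_i(a)+4W-S_a.\]
These entries are nonnegative, and they sum to $(q-1)S_a+J_i(a)+4W=M$. The fields are
\[H^*_i(a\mid x)=4W+J_i(a)+\sum_{j\in[N]\setminus\{i\}}J_{ij}(a,x_j).\]
So $\theta^*$ is admissible, and $\pi$ can be taken to be $\mu$ conditioned on the evidence. As $\pi_{\min}\ge(qe^{2W})^{-N}$, the bound \eqref{eq:mix} is at most $\eps/3$ for $u\ge s$. Theorem~\ref{thm:main} adds at most $\eps/3$.
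\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:match}]
As in \cite{coin}, the weight tracks the logarithm of the count. Let $w_T$ be the weight after $T$ updates, and put $y_T=e^{\lambda(w_T-1-\beta)}/\lambda$. Then
\[y_{T+1}=y_T\exp(\min\{\lambda\alpha,1/y_T\}).\]
After a bounded number of updates, $y_T\ge\max\{1,1/(\lambda\alpha)\}$. From then on $y_T+1\le y_{T+1}\le y_T+1+1/y_T$. Hence $y_T=T+O(\log(T+2))$. For $K$ as stated, $b\ge1$ and the profile $\theta=\lambda w$ is admissible. The softmax in Corollary~\ref{cor:softmax} is proportional to $(y_{T_{c,a}})_a$, and normalizing gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
\emph{Reduction to an update of the profile.} Fix an area $i$ and drop that index. Write $f=(j,c)$ for a presynaptic assembly. Suppose the example is $x$ and the epoch ends at assembly $y$. Define
\[g_{a,f}=(\1_{\{x_i=a\}}-\1_{\{y=a\}})\1_{\{x_j=c\}},\qquad
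\theta'_{a,f}=\frac{M\theta_{a,f}e^{\eta g_{a,f}}}{\sum_{f'}\theta_{a,f'}e^{\eta g_{a,f'}}},\]
starting from uniform vectors $\theta_a$ of mass $M$. By induction, the fiber weights into any $v\in A_a$ are proportional to $\theta_a$. Their total is $kpM/\lambda$, and each $e(A_f,v)$ is within a factor $1\pm\kappa$ of $kp$ by Lemma~\ref{lem:lead}. So the weights have profile $\theta$. All fields lie in $[0,M]$, so $\theta$ is admissible.

The wait of $D$ rounds makes the noise of each epoch independent of the past. By Corollary~\ref{cor:softmax}, we may couple all $NT$ guesses to exact softmax samples. The coupling fails, or the graph is exceptional, with probability at most $(2NT+1)/K\le\delta/2$. We now analyze the process with exact samples.

\emph{Some iterate is good.} Let $P_\theta(\cdot\mid x)$ be the softmax of the fields, and let
\[F(\theta)=\E_{x\sim\mu}\,\mathrm{KL}\big(\mu(\cdot\mid x_{-i})\,\|\,P_\theta(\cdot\mid x)\big).\]
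The function $F$ is convex, $F(\theta^*)=0$, and $\E[g\mid\theta]=-\nabla F(\theta)$. Its first and second partial derivatives are at most $1$ in absolute value.

Put $\Lambda=\log(4Nq/\delta)$ and $\Psi(\theta)=\sum_{a,f}\theta^*_{a,f}\log(\theta^*_{a,f}/\theta_{a,f})$. Each $\theta^*_a$ has mass $M$, so $\Psi\ge0$, and initially $\Psi\le qM\Lambda$. At most two rows of $g$ are nonzero. For $\eta\le1$, the inequality $e^u\le1+u+u^2$ on $[-1,1]$ gives
\[\Psi(\theta')-\Psi(\theta)\le\eta\langle\theta-\theta^*,g\rangle+2M\eta^2.\]
The inner product is at most $2M$ in absolute value. By convexity its conditional mean is at most $-F(\theta)$. Summing and applying Azuma's inequality, with probability at least $1-e^{-\Lambda}$,
\begin{equation}\label{eq:regret}
\min_{t<T}F(\theta^t)\le\frac{qM\Lambda}{\eta T}+2M\eta+O\big(M\sqrt{\Lambda/T}\big).
\end{equation}

\emph{The last iterate is good.} Let $\bar g_a=\langle\theta_a,g_a\rangle/M$. In the rows that change,
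\[\theta'_{a,f}-\theta_{a,f}=\eta\theta_{a,f}(g_{a,f}-\bar g_a)+O(\eta^2\theta_{a,f}).\]
Thus $\|\theta'-\theta\|_1=O(\eta M)$, and $F$ changes by $O(\eta M)$ per update. By Taylor's theorem,
\[\E[F(\theta')-F(\theta)\mid\theta]=-\eta M\sum_a\mathrm{Var}_{f\sim\theta_a/M}(\partial_{a,f}F)+O(\eta^2M^2)\le O(\eta^2M^2).\]
By the maximal form of Azuma's inequality, with probability at least $1-2e^{-\Lambda}$,
\[F(\theta^T)-F(\theta^t)\le O\big(\eta^2M^2T+\eta M\sqrt{T\Lambda}\big)\quad\text{for all }t<T.\]
Take $T\ge\Lambda^3$ and $\eta=\Lambda^{1/4}T^{-3/4}$. Together with \eqref{eq:regret}, this gives $F(\theta^T)=O(qM^2(\Lambda^3/T)^{1/4})$. Put $\mu_0=e^{-2W}/q$. For $T$ of the stated size, with probability at least $1-3Ne^{-\Lambda}\ge1-\delta/2$, every area has
\begin{equation}\label{eq:small}
F(\theta^T)<\mu_0^2\eps_J^2/96.
\end{equation}

\emph{From prediction to structure.} Let $G_x(a)=H(a\mid x)-H^*(a\mid x)$ be the error in the learned field, and let $o_x=\max_aG_x(a)-\min_aG_x(a)$. The divergence at $x$ equals $\log\E e^{G_x-\E G_x}$, with expectations under $\mu(\cdot\mid x_{-i})$. That law gives each value probability at least $\mu_0$. Since $e^u-1-u\ge\min\{u^2,1\}/3$, we get
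\begin{equation}\label{eq:osc}
F(\theta^T)\ge\frac{\mu_0}{24}\,\E_{x\sim\mu}\min\{o_x^2,1\}.
\end{equation}

Fix $j\in[N]\setminus\{i\}$ and put $U(a,c)=\theta^T_a(j,c)-\theta^*_a(j,c)$. Suppose that a mixed difference $U(a,c)-U(a',c)-U(a,c')+U(a',c')$ exceeds $\eps_J$ in absolute value. Then, however the other coordinates are set, one of $x_j=c$ and $x_j=c'$ gives $o_x\ge\eps_J/2$. That value has conditional probability at least $\mu_0$, so \eqref{eq:osc} contradicts \eqref{eq:small}. Hence all mixed differences are at most $\eps_J$ in absolute value. The centered entries of $U$ are averages of mixed differences, and centering $(\theta^*_a(j,c))_{a,c}$ gives $J_{ij}$. This proves (i).

By \eqref{eq:small} and \eqref{eq:osc}, some $x$ has $o_x\le\eps_J$. Changing one coordinate changes $o_x$ by at most $\eps_J$. So $o_x\le N\eps_J$ for \emph{every} $x$. Each learned rate \eqref{eq:Q} is therefore within a factor $e^{\pm N\eps_J}$ of the rate for $\theta^*$, which is at most $e^W$. Under the hypothesis of (ii), the two chains can be coupled up to time $s+1$ with failure probability at most $(s+1)\cdot Nqe^W\cdot2N\eps_J\le\eps/3$. Adding the two errors of $\eps/3$ from the proof of Corollary~\ref{cor:gibbs} proves (ii).
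\end{proof}

The first lemma is a discrete form of Rice's formula.

\begin{lemma}\label{lem:rice}
Let $Y_0,Y_1$ be jointly normal with mean $0$, variance $1$ and correlation $\varrho=\rho(1/D)$. Put $R(u)=\Pr(Y_0<u\le Y_1)$, so that $r=R(z)$. Then $1/r=O(K^4E)$, and for $|\Delta|\le\log K$,
\[R\Big(z-\frac\Delta{2z}\Big)=r\exp\Big(\frac\Delta2-\frac{\Delta^2}{8z^2}\Big)\big(1+O(K^{-8}\log K)\big).\]
\end{lemma}
\begin{proof}
Plackett's identity \cite{plackett} states that the derivative of the bivariate normal CDF with respect to the correlation is the bivariate density. Since $R$ vanishes at correlation $1$,
\[R(u)=\int_\varrho^1\frac{e^{-u^2/(1+v)}}{2\pi\sqrt{1-v^2}}\,dv=\frac{e^{-u^2/2}}{\pi}I(u),\qquad I(u)=\int_0^\omega\frac{e^{-u^2y^2/2}}{1+y^2}\,dy.\]
Here we substituted $v=(1-y^2)/(1+y^2)$, and $\omega=\sqrt{(1-\varrho)/(1+\varrho)}$. We have $\rho''(0)<0$, since otherwise $\rho$ would be constant. Hence $\omega=\Theta(1/D)$. It follows that $I(z)=\Omega(\min\{\omega,1/z\})=\Omega(K^{-4})$, which gives the first claim.

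Next, $-I'(u)/I(u)=u\,\E y^2$, where $y$ has density proportional to the integrand of $I$. Clearly $\E y^2\le\omega^2$. Also $\E y^2\le u^{-2}$, because reweighting a half-normal law by a decreasing function lowers its second moment. For $|u-z|\le(\log K)/(2z)\le z/2$, this gives
\[|\log(I(u)/I(z))|\le\min\{\omega^2,z^{-2}\}\log K=O(K^{-8}\log K).\]
Expanding $e^{-u^2/2}$ at $u=z-\Delta/(2z)$ completes the proof.
\end{proof}

A \emph{label} is a triple $\ell=(i,a,a')$ with $a\ne a'$. Its process $Y_\ell=(\xi_{i,a'}-\xi_{i,a})/\sqrt2$ has the same law as $\xi_{1,1}$. An \emph{alarm} is a pair $(\ell,t)$ with $Y_\ell(t)\ge u_0$, where $u_0=z-(\log K)/z$. There are at most $K^3$ labels, and each pair is an alarm with probability at most $e^{-u_0^2/2}\le K/E$.

A block of consecutive rounds is \emph{tangled} if it contains alarms with two different labels, or if for some $\ell$ and some $u\ge u_0$ its rounds with $Y_\ell\ge u$ do not form an interval.

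\begin{lemma}\label{lem:tangle}
There is $c_0\in(0,1)$, depending only on $\rho$, such that a block of $B$ rounds is tangled with probability $O(K^8B^2E^{-1-c_0})$.
\end{lemma}
\begin{proof}
Choose $s_0\in(0,1)$ with $\rho''\le\rho''(0)/2<0$ on $[0,s_0]$. For $v\ne0$ we have $|\rho(v)|<1$; otherwise $|\rho(jv)|=1$ for every integer $j$, contradicting compact support. Hence
\[\rho_*=\max\Big\{\tfrac12,\ -\min\rho,\ \max_{|v|\ge s_0}\rho(v)\Big\}<1.\]
For distinct labels, the correlation of $Y_\ell(t)$ and $Y_{\ell'}(t')$ is $\rho((t-t')/D)$ times one of $0,\pm\frac12,-1$. So two variables with different labels, or with the same label at times at least $s_0D$ apart, have correlation at most $\rho_*$. Bounding the tail of their sum, both are alarms with probability at most $\exp(-u_0^2/(1+\rho_*))$.

Suppose a block is tangled but has no such pair of alarms. Then some $Y=Y_\ell$ has alarms at times $t_1<t_2<t_1+s_0D$ and is not concave between them. So for some $t$ with $t_1<t<t_2$, the second difference $V=Y(t+1)-2Y(t)+Y(t-1)$ is positive. For fixed $t_1$ and $t$ in this range, the mean value theorem for finite differences gives
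\[\mathrm{Cov}(Y(t_1),V)\le\frac{\rho''(0)}{2D^2},\qquad\mathrm{Var}\,V=6-8\rho(1/D)+2\rho(2/D)\le\frac{\|\rho^{(4)}\|_\infty}{D^4}.\]
The correlation of $Y(t_1)$ and $V$ is thus at most $-c_1$, for a constant $c_1\in(0,1)$. The variable $Y(t_1)+c_1V/\sqrt{\mathrm{Var}\,V}$ then has variance at most $1-c_1^2$, so
\[\Pr(Y(t_1)\ge u_0,\ V>0)\le\exp\Big(-\frac{u_0^2}{2(1-c_1^2)}\Big).\]

We have covered the tangled event by $O(K^6B^2)$ events. For a suitable $c_0$, each has probability at most $e^{-(1+c_0)u_0^2/2}\le K^2E^{-1-c_0}$.
\end{proof}

\begin{lemma}\label{lem:ideal}
Fix an admissible profile, a set of clamped areas and an initial state $x$. For every $t\le K/r$, the law of $X^\circ(t)$ is within $1/(4K)$ of $e^{rtQ}(x,\cdot)$. With probability at least $1-1/(4K)$, every round of the epoch is decisive.
\end{lemma}
\begin{proof}
Divide time into blocks of $B=\lceil E^{c_0/3}\rceil$ rounds. We take $C$ large enough that $B\ge K^{17}$. Number the rounds of a block $1,\dots,B$. Its \emph{head} is rounds $1,\dots,D$, and its \emph{core} is rounds $D,\dots,B$. Distinct cores are at least $D$ rounds apart, so their noises are independent.

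A \emph{move} from a state $x$ is a pair $m=(i,a)$ with $i$ free and $a\ne x_i$. Write $Y_m=Y_{(i,x_i,a)}$ and $u_m=z-\Delta/(2z)$, with $\Delta$ as in \eqref{eq:Q}. The score of $a$ minus the score of $x_i$ is $Y_m(t)-u_m$. By admissibility, $u_m\ge u_0+\gamma$ in every state.

\emph{A Markov chain on blocks.} Given $x$, let $U_m$ count the rounds $t\in(D,B]$ with $Y_m(t-1)<u_m\le Y_m(t)$. Define a process $Z$ with one step per block. If $\sum_mU_m=1$, it makes the move with $U_m=1$; otherwise it stays at $x$. Each step depends only on the current state and the current core, so $Z$ is a Markov chain.

Call a block \emph{good for $x$} if it is untangled, its head has no alarm, and $|Y_m(t)-u_m|\ge\gamma$ for all moves $m$ from $x$ and all $t$ in its core. We claim that if $X^\circ$ enters such a block at $x$, then all its rounds are decisive and it makes the same transition as $Z$.

Indeed, a challenger whose label has no alarm trails the incumbent by at least $\gamma$, and at most one label has alarms. If no $Y_m$ reaches $u_m$, both processes stay at $x$ and every round is decisive. Otherwise a unique move $m=(i,a)$ does so, first at some time $t>D$, and $U_m=1$. At that time $a$ leads the incumbent, and hence every other value, by at least $\gamma$. So $X^\circ$ makes the move $m$. The remaining alarms of the block all have label $(i,x_i,a)$. Since $x_i$ is no longer the incumbent, every challenger trails by at least $\gamma$ until the block ends. This proves the claim.

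The first two conditions for goodness do not involve $x$. The third involves only the core, which is independent of the current state of $Z$. So a given block fails to be good for that state with probability at most
\[O(K^8B^2E^{-1-c_0})+K^4D/E+K^2B\gamma=O(K^{10}/E).\]

\emph{Its transition probabilities.} We have $\E U_m=(B-D)R(u_m)$. Always $U_m\le B$, and $\sum_mU_m\le1$ on an untangled block. Therefore
\[\sum_m\big|\Pr(Z\text{ makes move }m)-BR(u_m)\big|\le K^2B\Pr(\text{tangled})+D\sum_mR(u_m)=O(K^{10}/E).\]
Here we used $B^3=O(E^{c_0})$ and $\sum_mR(u_m)\le K^3/E$. Let $\widetilde Z$ be the continuous-time chain with rates $R(u_m)$. Over time $B$, its kernel is within $O((BK^3/E)^2)$ of the kernel that makes each move $m$ with probability $BR(u_m)$. It is thus within $O(K^{10}/E)$ of the kernel of $Z$.

\emph{Summing the errors.} By Lemma~\ref{lem:rice}, the epoch meets at most $1+K/(rB)=O(K^5E/B)$ blocks. The errors above therefore total $O(K^{15}/B)=O(K^{-2})$. This bounds the probability of an indecisive round, and the distance between the laws of $X^\circ$ and $\widetilde Z$ at the end of any block. Within an incomplete last block, $X^\circ$ can move only if there is an alarm, so either process moves with probability $O(K^4B/E)=O(K^{-2})$.

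Finally, Lemma~\ref{lem:rice} shows that the rates of $\widetilde Z$ are those of $rQ$ up to a factor $1+O(K^{-8}\log K)$. The total jump rate of $Q$ is at most $K^{5/2}$, and $rt\le K$. So replacing the law of $\widetilde Z(t)$ by $e^{rtQ}(x,\cdot)$ costs $O(K^{-4})$. Both claims follow for $K\ge K_0$.
\end{proof}

\begin{lemma}\label{lem:lead}
With probability at least $1-1/(2K)$, the graph has the following properties.
\begin{enumerate}
\item[(a)] $|e(A,v)-kp|\le\kappa kp$ for every assembly $A$ and every neuron $v$ to which $A$ may connect.
\item[(b)] Let $25q\kappa\le g\le1$ and $\epsilon=g/(25q)$. Suppose that at some step the cap of an area lies within its assemblies $A_1,\dots,A_q$, listed in any order. Suppose also that, after a common increasing affine rescaling of the inputs at that step, the following holds for all $y$: at least a fraction $\Pb(y)-\epsilon$ of $A_1$ has input greater than $y$, and at most a fraction $\Pb(y+g)+\epsilon$ of each other $A_a$ has input at least $y$. Then after two or more further quiet steps, the cap is exactly $A_1$.
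\end{enumerate}
\end{lemma}
\begin{proof}
For a set $S$ with $|S|\le k$, call $v$ \emph{exceptional for $S$} if $|e(S,v)-p|S||>\kappa kp$. By Hoeffding's inequality this has probability at most $2e^{-2p^2\sqrt k}$, independently over $v$. A union bound gives (a). For $S$ within an area, more than $\kappa k$ neurons of that area are exceptional with probability at most
\[(2ne^{-2p^2\sqrt k})^{\kappa k}\le e^{-p^2k^{5/4}}.\]
There are at most $N(n+1)^k$ such sets. So, with the stated probability, (a) holds and no set has more than $\kappa k$ exceptional neurons in its area. We deduce (b) from these two facts.

Let $S$ be the cap, $f_a=|S\cap A_a|/k$, and $f_*=\max_{a\ne1}f_a$. If $y$ is the $k$th largest rescaled input, then $f_1\ge\Pb(y)-\epsilon$ and $f_*\le\Pb(y+g)+\epsilon$. Suppose that $f_1\le f_*+4\epsilon$. Since $\sum_af_a=1$, we get $f_*\ge1/q-2\epsilon$ and $f_1\le1/2+2\epsilon$. Hence $\Pb$ lies in $[1/(2q),3/4]$ on $[y,y+g]$. On that interval $\phi\ge\frac12\min\{\Phi,\Pb\}\ge1/(4q)$. It follows that $f_1-f_*\ge g/(4q)-2\epsilon>4\epsilon$, a contradiction. Thus $f_1>f_*+4\epsilon\ge f_*+4\kappa$.

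At the next quiet step, a neuron $v\in A_a$ receives $e(S,v)+b\,e(S\cap A_a,v)$. Set aside the at most $(q+1)\kappa k$ neurons that are exceptional for $S$ or for some $S\cap A_a$. Every other neuron of $A_a$ has input within $2b\kappa kp$ of $kp(1+bf_a)$. Every other neuron outside the assemblies has input at most $kp(1+\kappa)$. So each unexceptional neuron of $A_1$ beats each unexceptional neuron outside $A_1$, and the new cap misses at most $(q+1)\kappa k\le kp/100$ neurons of $A_1$.

By (a), any such cap gives every neuron of $A_1$ input at least $(1+b)kp(0.99-\kappa)$, and every other neuron input at most $kp(1.01+\kappa)$. As $b\ge1$, the next cap is $A_1$. The same bounds show that it remains $A_1$.
\end{proof}

\section{Discussion}
We have shown that assemblies on a random graph can act as a Boltzmann machine, although no neuron has a logistic or exponential response and no synapse need be reciprocated. The recurrent weights that make an assembly stable also set the barrier that noise must cross, and the Gaussian density at that barrier gives detailed balance. The same network answers conditional queries when areas are clamped, and learns which variables interact directly by correcting its own guesses.

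The analysis makes two predictions about populations that sample in this way under slow noise. The logarithm of a switching rate should be a concave quadratic in the input difference, even though the log-odds of occupancy are linear in it. And the slope of the log-odds should be proportional to the recurrent advantage divided by the variance of the shared noise, with little dependence on private noise.

Our results have limits. The polynomials have large degree, and we have not tested by simulation how the mechanism behaves at realistic sizes. The polynomial bounds use noise that is shared within assemblies, and Theorem~\ref{thm:learn} uses synaptic depression; both are additions to the model of \cite{coin}. We take the assemblies and the schedule of rounds as given. It would be interesting to know whether NEMO's own dynamics can turn white noise into the slow shared fluctuations that make sampling efficient. Finally, unobserved variables pose no difficulty for inference, since their areas are simply left free, but our learning theorem needs every variable to be observed in training. How assemblies could discover hidden causes remains open.

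\end{document}
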